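# Rewiring POMDP Policies Against History-Dependent Observation Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The robustness radius of a policy for a partially observable Markov decision process (POMDP) is the largest error in the observation model under which its value stays above a threshold. The error may be sticky (fixed for the whole run) or non-sticky (dependent on the history). The non-sticky radius is at most the sticky radius, and for a given controller it can be arbitrarily smaller.

**Objectives:** We determine how much of this gap remains when the designer may adjust the controller.

**Methods:** We introduce rewiring, which changes only the memory updates of a finite-state controller and is computed by linear programming. Suppose one sensor is a Blackwell garbling of every admissible sensor. Then every controller can be rewired so that its value under that sensor becomes a guarantee against all non-sticky perturbations.

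**Results:** For sensors with positive entries, this condition is also necessary. Sticky robustness at radius $r$ can always be converted into non-sticky robustness at radius $\delta$ if and only if the $r$-ball contains a common garbling of the $\delta$-ball. Nothing is lost for two hidden states. For a sensor of full row rank, the radius shrinks by at most a condition number that is independent of the dynamics, rewards, horizon and controller. For an informative rank-deficient sensor the loss is unbounded. For well-conditioned sensors with $m$ observations, a gap of $4m$ in the optimal radius is decidable in quasi-polynomial time, while a gap of $m^{1-\omega}$ is NP-hard for every fixed $\omega\in(0,1)$.

**Conclusions:** The worst-case price of history dependence is an explicit function of the sensor. Up to this price, robust policy synthesis reduces to ordinary POMDP planning.

## 1 Introduction

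A rover whose camera has lost calibration makes the same kind of error at every step. A rover whose camera is affected by its earlier maneuvers, or by an attacker, makes errors that depend on what it has already seen and done. A designer often cannot tell which situation will arise, and would like to know what it costs to prepare for the second.

Kraske et al. (2026) formalize the two situations as the *sticky* and *non-sticky* variants of the Policy Observation Robustness Problem. They compute the non-sticky radius of a finite-state controller (FSC) in polynomial time, while their bound for the sticky radius is exponential. They prove that the first radius is at most the second, and they find the two nearly equal on most of their benchmarks. They leave open when the variants are close and whether closeness yields a more efficient treatment of the sticky variant.

No reverse inequality holds for a fixed controller (Example 1). We show that one does hold after a change to the controller's edges, and we determine the best such inequality for every positive sensor.

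The main idea is to evaluate the controller under a single, slightly noisier sensor. A controller that knew the current perturbation could imitate this sensor by adding noise to its readings. A minimax argument at each node removes the need for that knowledge. The resulting guarantee holds separately for each hidden state, so it passes through the Bellman equation without loss.

Our contributions are as follows.

1. We prove that any FSC can be rewired in polynomial time, with the same nodes and actions, to guarantee its value under a common garbling against a history-dependent adversary (Theorem 1).
2. We prove a converse, which gives the exact exchange rate between sticky and non-sticky radii (Theorem 2). We evaluate this rate and characterize the positive sensors for which the two optimal values always coincide (Theorem 3, Corollary 2).
3. We give a polynomial-time algorithm that turns a controller into one whose certified radius is within the sensor's condition number of the original sticky radius (Theorem 4). For optimal controllers, the same bound holds without rewiring as the allowed loss tends to zero (Theorem 5).
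4. We show that the approximation factor for synthesis is essentially the best achievable in quasi-polynomial time, unless NP has quasi-polynomial algorithms (Theorem 6).

### 1.1 Related Work

*Static and Dynamic Uncertainty*

In rectangular robust MDPs, static and dynamic uncertainty give a stationary policy the same value (Iyengar, 2005). Bovy et al. (2024) introduced stickiness and showed by example that the optimal values of a robust POMDP can differ under the two semantics. Robust controllers have been computed by convex optimization (Cubuktepe et al., 2021) and by iterating over pessimistic models (Galesloot et al., 2025). Robust POMDPs have also been reduced to partially observable games (Bovy et al., 2024; Latha et al., 2026). We know of no earlier horizon-independent bound on the gap between the optimal radii.

*Comparison of Experiments*

Our criterion uses the order of Blackwell (1953). Huber (1965) and Huber and Strassen (1973) constructed least favorable pairs for testing two hypotheses, and Unnikrishnan et al. (2011) used such pairs for change detection. Buja (1984) studied worst-case sufficiency and least favorable experiments with finitely many states. Gensbittel et al. (2015) and Li and Zhou (2016) extend Blackwell's comparison to settings with ambiguity. Saghafian (2018) uses Blackwell's order among candidate models to obtain structural results for ambiguous POMDPs.

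The one-step minimax argument in Lemma 2 belongs to this tradition, and Theorem 3(a) is a finite case of the Huber–Strassen theorem. We include both proofs for completeness. Our contribution is the conversion of arbitrary controllers, the converse for sequential problems, and the quantitative results when the uncertainty set has no least informative member.

*Adaptive Adversaries and Observable POMDPs*

The distinction between the two variants resembles that between a biased coin (von Neumann, 1951) and a semi-random source (Santha and Vazirani, 1986). Blanc and Valiant (2025) prove an equivalence of adaptive and oblivious adversaries in a different setting, the corruption of statistical samples. Golowich et al. (2022) give a quasi-polynomial planner for POMDPs with a known, well-conditioned sensor, which we use as a subroutine.

### 1.2 Outline

Section 2 fixes notation and Section 3 states the problem. Section 4 develops rewiring. Section 5 proves the converse and evaluates the exchange rate. Section 6 gives the algorithm and its analysis, and Section 7 applies the results to standard models. Three longer proofs appear in the appendices.

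## 2 Preliminaries

For a matrix $X$, let $\|X\|_{\max}$ be its largest absolute entry and $\|X\|_\infty$ its largest absolute row sum. We write $J$ for an all-ones matrix, $\mathbf 1$ for an all-ones vector, and $\circ$ for the entrywise product. Stochastic matrices are row-stochastic.

### 2.1 POMDPs and Sensors

A POMDP is a tuple $\mathcal M=(S,A,O,T,Z_0,R,\gamma,b_0)$ with $S$, $A$ and $O$ finite. The initial state has law $b_0$. Action $a$ in state $s$ earns $R(s,a)$, leads to $s'\sim T(\cdot\mid s,a)$, and produces $o\sim Z_0(\cdot\mid a,s')$. The horizon $d$ is finite with $\gamma\le1$, or infinite with $\gamma<1$. Policies may randomize and depend on the history. We write $V^\pi_Z$ for the expected discounted reward of $\pi$ under observation function $Z$, and $V^*_Z=\sup_\pi V^\pi_Z$.

**Definition 1 (Sensor).** For each action $a$, join $s'$ to $o$ when $Z_0(o\mid a,s')>0$. Each connected component that contains a state gives a stochastic matrix, called a *sensor* of $\mathcal M$. A sensor is *positive* if all its entries are positive, and *blind* if all its rows are equal.

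Thus a fully observed state variable splits the observation function into smaller sensors, and deterministic observations give sensors with one column. When discussing a single sensor, we denote it by $Z_0$ and take it to be $k\times m$.

### 2.2 Finite-State Controllers

An FSC $\pi=(N,n_0,\alpha,\tau)$ starts at node $n_0$, plays $\alpha(n)$ at node $n$, and moves to $n'$ with probability $\tau(n'\mid n,o)$. For finite horizons we assume that the node records the number of remaining steps, which multiplies $|N|$ by at most $d+1$.

Under an observation function $W$, the value $u(s,n)$ from state $s$ and node $n$ satisfies

$$
\begin{aligned}
u(s,n)&=R(s,\alpha(n))+\gamma\sum_{s'}T(s'\mid s,\alpha(n))\sum_o W(o\mid\alpha(n),s')\,f_n(s',o),\\
f_n(s',o)&=\sum_{n'}\tau(n'\mid n,o)\,u(s',n'),
\end{aligned}\tag{1}
$$

with $u=0$ when no steps remain.

**Definition 2 (Rewiring).** A *rewiring* of $\pi$ is an FSC $(N,n_0,\alpha,\tau')$ with
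$$\tau'(\cdot\mid n,o)=\sum_{o'}H_n(o,o')\,\tau(\cdot\mid n,o')$$
for some stochastic matrices $H_n$.

### 2.3 Garblings

A sensor $W$ is a *garbling* of $Z$, written $W\preceq Z$, if $W=ZG$ for a stochastic matrix $G$. Let $Z_o$ denote column $o$ of $Z$. If $W\preceq Z$, then subadditivity gives

$$\sum_o\varphi(W_o)\le\sum_o\varphi(Z_o)\tag{2}$$

for every convex, positively homogeneous function $\varphi$.

For a finite set $D\subset\mathbb R^k$ of payoff vectors, put
$$U_D(y)=\max_{u\in D}u\cdot y,\qquad \Phi_D(b,Z)=\sum_oU_D(b\circ Z_o).$$
For a prior $b$, this is the best expected payoff after one reading of $Z$.

**Lemma 1 (Blackwell, 1953).** *If $W\not\preceq Z$, then $\Phi_D(\mathbf 1,W)>\Phi_D(\mathbf 1,Z)$ for some $D$.*

*Proof.* Separate $W$ from the compact convex set of garblings of $Z$ by a matrix $F$, and let $D$ consist of the columns of $F$. Then $\Phi_D(\mathbf 1,W)\ge\langle F,W\rangle>\max_G\langle F,ZG\rangle=\Phi_D(\mathbf 1,Z)$. ∎

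## 3 Concepts of Robustness and Problem Statement

### 3.1 Sticky and Non-Sticky Radii

We use the uncertainty sets of Kraske et al. (2026). Fix $\epsilon_p>0$ smaller than every positive entry of $Z_0$. For a sensor $Z_0$, the ball $\mathcal B(\delta)$ consists of the stochastic matrices $Z$ with $\|Z-Z_0\|_{\max}\le\delta$ that vanish where $Z_0$ does and are at least $\epsilon_p$ elsewhere. The ball of a POMDP is the product of the balls of its sensors.

A sticky nature chooses one member of $\mathcal B(\delta)$ for the whole run. A non-sticky nature chooses again at each step, knowing the history and the current action. Let $V_S^\pi(\delta)\ge V^\pi_{NS}(\delta)$ be the worst-case values of $\pi$, and let $V^*_S(\delta)$ and $V^*_{NS}(\delta)$ be their suprema over policies.

For a threshold $v\le V^\pi_{Z_0}$, the sticky radius is
$$\delta_S(\pi)=\sup\{\delta\in[0,1]:V^\pi_S(\delta)\ge v\}.$$
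The radii $\delta_{NS}(\pi)$, $\delta^*_S$ and $\delta^*_{NS}$ are defined in the same way from the other three values. Kraske et al. take $v=V^\pi_{Z_0}-\Delta$. When we compare two controllers, $v$ is the same for both.

**Example 1.** A fixed hidden state, left or right, is read twice with accuracy $0.85$, and $\gamma=1$. The controller then plays an action worth $+1$ after readings (left, right), an action worth $-1$ after (right, left), and an action worth $0$ otherwise.

Under any fixed sensor the two orders are equally likely, as in von Neumann's procedure, so the value is $0$. If nature raises the probability of "left" by $\delta$ at the second reading only, the value is $-\delta$. For small $\Delta>0$ we therefore have $\delta_S(\pi)=1$ and $\delta_{NS}(\pi)\le\Delta$.

### 3.2 The Price of Non-Stickiness

Example 1 shows that a reverse inequality must allow the controller to change. Say that a POMDP is *built on* a sensor $Z_0$ if each of its sensors is a copy of $Z_0$ or has one column.

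**Problem 1.** Given $Z_0$ and $\delta$, find the smallest $r$ such that, in every POMDP built on $Z_0$, every value attainable against sticky perturbations of radius $r$ is attainable against non-sticky perturbations of radius $\delta$.

Call $W$ a *common garbling* of $\mathcal B(\delta)$ if $W\preceq Z$ for all $Z\in\mathcal B(\delta)$. For positive $Z_0$, we will show that the answer is

$$\rho(\delta)=\min\{r:\mathcal B(r)\text{ contains a common garbling of }\mathcal B(\delta)\}.$$

Let $\beta$ be the smallest radius at which the ball contains a blind sensor. A blind sensor is a garbling of every sensor, so $\rho(\delta)\le\beta$. The minimum defining $\rho$ exists by compactness. Table 1 summarizes its values.

**Table 1.** The price of non-stickiness for a positive $k\times m$ sensor.

| Sensor | Price | Worst-case $\delta_S^*/\delta_{NS}^*$ |
|---|---|---|
| Blind | $\rho(\delta)=0$ | $1$ |
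| $k=2$ | $\rho(\delta)\le\delta$ | $1$ |
| Rank $k\ge3$ | $\delta<\rho(\delta)\le\kappa(Z_0)\,\delta$ for $0<\delta<\beta$ | In $(1,\kappa(Z_0)]$ |
| Rank strictly between $1$ and $k$ | $\rho(\delta)=\beta>0$ for $\delta>0$ | Unbounded |

## 4 General Solution Framework: Rewiring

When $W$ is a common garbling, the matrix $G$ in $W=ZG$ depends on $Z$, which the controller does not know. In general, no single matrix reproduces $W$ from every $Z$. However, one matrix can match any given table of continuation values.

**Lemma 2.** *Let $W$ be a common garbling of the ball $\mathcal B(\delta)$ of a sensor, and let $f\in\mathbb R^{k\times m}$. There is a stochastic matrix $H$ such that*

$$\sum_{o,o'}Z(s,o)H(o,o')f(s,o')\ \ge\ \sum_{o'}W(s,o')f(s,o')\qquad\text{for all } s \text{ and all } Z\in\mathcal B(\delta).\tag{3}$$

*It can be found by a linear program of polynomial size.*

*Proof.* Write $w(s)$ for the right side of (3). Let $Y$ be the set of arrays $y(s,o)=b(s)Z(s,o)$, where $b$ is a distribution on states and $Z\in\mathcal B(\delta)$. The rows of $Z$ range independently over compact convex sets, so $Y$ is compact and convex. Define
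$$\psi(H,y)=\sum_{s,o}y(s,o)\Big(\sum_{o'}H(o,o')f(s,o')-w(s)\Big),$$
which is affine in each argument.

If $y$ comes from $(b,Z)$ and $W=ZG$, then $\psi(G,y)=0$. Hence $\min_y\max_H\psi\ge0$. By the minimax theorem, some $H$ has $\psi(H,y)\ge0$ for all $y\in Y$. Taking $b$ to be a point mass gives (3).

Row $s$ ranges over a set $\{z:\underline z_s\le z\le\overline z_s,\ z\cdot\mathbf 1=1\}$. By linear programming duality, (3) holds at $s$ exactly when there are $\theta_s\in\mathbb R$ and vectors $p_s,q_s\ge0$ with
$$Hf(s,\cdot)=\theta_s\mathbf 1+p_s-q_s,\qquad \theta_s+\underline z_s\cdot p_s-\overline z_s\cdot q_s\ge w(s).$$
These constraints are linear in all the unknowns. ∎

**Theorem 1 (Rewiring).** *Let $\mathcal M$ be any POMDP. Obtain $W$ by replacing each sensor with a common garbling of its $\delta$-ball. Every FSC $\pi$ has a rewiring $\pi'$ with*
$$V_{NS}^{\pi'}(\delta)\ \ge\ V_W^\pi .$$
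*For rational data, $\pi'$ is computable in polynomial time.*

*Proof.* Solve the linear system (1) for $u$ and $f_n$. For each node $n$ and each sensor of the action $\alpha(n)$, apply Lemma 2 to the restriction of $f_n$. Let $H_n$ be block diagonal with the resulting blocks, and let $\pi'$ be the corresponding rewiring. This takes polynomial time.

Run $\pi'$ against any non-sticky nature, and let $\mathcal F_t$ denote the entire past up to $(s_t,n_t)$. Given $\mathcal F_t$ and $s_{t+1}$, the next observation is drawn from an admissible row. By (3) and (1),
$$\mathbb E\big[R(s_t,a_t)+\gamma\,u(s_{t+1},n_{t+1})\,\big|\,\mathcal F_t\big]\ \ge\ u(s_t,n_t).$$
Multiply by $\gamma^t$, take expectations, and sum over $t$. The remainder term is zero for a finite horizon and tends to zero when $\gamma<1$. The expected reward is therefore at least $\mathbb E\,u(s_0,n_0)=V^\pi_W$. ∎

**Corollary 1.** *If in addition $W\in\mathcal B(r)$, then*
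$$V_S^*(r)\ \le\ V_W^*\ \le\ V_{NS}^*(\delta).$$

*Proof.* A sticky nature may choose $W$, which gives the first inequality. Finite policy trees approach $V_W^*$, so Theorem 1 gives the second. ∎

**Remark 1.** The proof of Theorem 1 also covers a nature that sees the past states and the controller's current node. Apart from the running time, it applies to any uncertainty set whose rows range independently over compact convex sets. Corollary 1 also holds for the probability of reaching an absorbing target: give the target reward $1-\gamma$, note that discounting can only underestimate this probability, and let $\gamma\to1$.

## 5 The Exact Price of Non-Sticky Perturbations

### 5.1 Necessity of a Common Garbling

We now show that no method improves on rewiring uniformly over POMDPs, even with unlimited memory and computation.

**Theorem 2.** *Let $Z_0$ be a positive sensor and let $\delta,r\ge0$. The following are equivalent.*

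1. *$r\ge\rho(\delta)$.*
2. *In every POMDP built on $Z_0$, every FSC $\pi$ has a rewiring $\pi'$ with $V^{\pi'}_{NS}(\delta)\ge V_S^\pi(r)$.*
3. *In every POMDP built on $Z_0$, $V^*_{NS}(\delta)\ge V_S^*(r)$.*

*Proof.* Theorem 1 and Corollary 1 show that statement 1 implies the other two. Now suppose $r<\rho(\delta)$, which forces $k\ge2$. We construct a POMDP built on $Z_0$ and an FSC $\pi$ with $V^*_{NS}(\delta)\le0<V_S^\pi(r)$. This refutes both statements.

*Step 1: finitely many decision problems.* Each $W\in\mathcal B(r)$ fails to be a garbling of some member of $\mathcal B(\delta)$. The inequality of Lemma 1 is an open condition on $W$. By compactness, there are pairs $(Z^i,D_i)$, $1\le i\le I$, with $Z^i\in\mathcal B(\delta)$, such that

$$\max_i\big[\Phi_{D_i}(\mathbf 1,W)-\Phi_{D_i}(\mathbf 1,Z^i)\big]>0\qquad\text{for all }W\in\mathcal B(r).\tag{4}$$

*Step 2: one decision problem with several priors.* We cannot store $i$ in the state, because a sticky nature could then respond to it. We encode it in the prior.

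Put $\Lambda=2/\epsilon_p$, and let $b_i$ be the distribution proportional to $(1,\Lambda^{2i},1,\dots,1)$. On the compact set $Y_i=\{b_i\circ z:z\in[\epsilon_p,1]^k\}$ we have $\Lambda^{2i-1}<y_2/y_1<\Lambda^{2i+1}$. Define vectors $\ell_i$ by
$$\ell_i\cdot y=\sum_{j=1}^i\big(y_2-\Lambda^{2j-1}y_1\big).$$
On $Y_i$, the $j$th summand is positive for $j\le i$ and negative for $j>i$. Hence $\ell_i\cdot y>\ell_j\cdot y$ on $Y_i$ for every $j\ne i$.

Let $D=\{\ell_i+\eta\,u/b_i:1\le i\le I,\ u\in D_i\}$, with entrywise division. For small enough $\eta>0$, we have $U_D(y)=\ell_i\cdot y+\eta\,U_{D_i}(y/b_i)$ on each $Y_i$. Consequently
$$\Phi_D(b_i,Z)=\ell_i\cdot b_i+\eta\,\Phi_{D_i}(\mathbf 1,Z)\qquad\text{for all }Z\in\mathcal B(1).$$
Put $c(b_i)=\Phi_D(b_i,Z^i)$. By (4) and compactness,

$$g:=\min_{W\in\mathcal B(r)}\ \max_i\big[\Phi_D(b_i,W)-c(b_i)\big]>0.\tag{5}$$

For each point mass $e_x$, put $c(e_x)=\max_{u\in D}u(x)$.

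*Step 3: the POMDP.* There is an initial idle state, and there are states $x^-$ and $x$ for $1\le x\le k$. An action is a pair $(b,u)$, where $b$ is some $b_i$ or a point mass and $u\in D$. Take $\gamma=1$. A round has three steps:

- In the idle state, the agent pays $c(b)$ and moves to $x^-$ with probability $b(x)$.
- From $x^-$, every action leads to $x$, with no reward.
- In $x$, the agent earns $u(x)$ and returns to the idle state.

The states $x$ emit observations according to $Z_0$. All other states emit one blank symbol.

A non-sticky nature reads $b$ from the history and uses $Z^i$ whenever $b=b_i$. Every round then has conditional expected reward at most $0$, so $V^*_{NS}(\delta)\le0$ for any number of rounds.

Against a sticky nature, the policy $\pi$ always plays the same action in the middle step, so it always faces the same sensor $W\in\mathcal B(r)$. It first plays $K$ rounds with each point mass $e_x$, choosing a $u$ that maximizes $u(x)$. These rounds have reward exactly $0$. They yield an empirical sensor $\widehat W$ with $\mathbb E\|\widehat W-W\|_{\max}\le km/\sqrt K$.

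In one final round, $\pi$ uses the prior $b_i$ and the decision rule that are best for $\widehat W$. There are finitely many such choices. The expected reward of each is affine in the sensor, so they share a Lipschitz constant $C$. By (5), the final round earns at least $g-2Ckm/\sqrt K$ in expectation. For large $K$ this is positive, uniformly in $W$. The horizon is finite, so $\pi$ is an FSC. ∎

### 5.2 Evaluation of the Price

For a sensor of rank $k$, let $Z_0^+$ be a right inverse of least norm $\|\cdot\|_\infty$, which can be found by linear programming. Define the condition number
$$\kappa(Z_0)=m\,\|Z_0^+\|_\infty\,\|Z_0-J/m\|_{\max}.$$

**Theorem 3.** *Let $Z_0$ be a positive $k\times m$ sensor and let $\delta>0$.*

- *(a) If $k=2$, then $\rho(\delta)\le\delta$.*
- *(b) If $Z_0$ has rank $k$, then $\rho(\delta)\le\kappa(Z_0)\,\delta$. A common garbling within this radius is*
$$W=(1-t)Z_0+tJ/m,\qquad t=\min\{1,\ m\delta\|Z_0^+\|_\infty\}.\tag{6}$$
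- *(c) If $Z_0$ has rank less than $k$, then $\rho(\delta)=\beta$.*
- *(d) If $k\ge3$ and $\delta<\beta$, then $\rho(\delta)>\delta$.*

*Proof.* (a) Let $W\in\mathcal B(\delta)$, with rows $p^*$ and $q^*$, minimize $\sum_op_o^2/q_o$ over the ball. Put $\lambda_o=p_o^*/q_o^*$. At $W$, the partial derivatives are $2\lambda_o$ in $p_o$ and $-\lambda_o^2$ in $q_o$. Fix $\theta\ge0$, let $E=\{o:\lambda_o>\theta\}$, and let $Z\in\mathcal B(\delta)$ have rows $p$ and $q$.

If $p(E)<p^*(E)$, then $p_o<p_o^*$ for some $o\in E$ and $p_{o'}>p^*_{o'}$ for some $o'\notin E$. Moving a little mass of $p^*$ from $o$ to $o'$ stays in the ball and lowers the objective, a contradiction. Thus $p(E)\ge p^*(E)$, and likewise $q(E)\le q^*(E)$. Therefore
$$\sum_o(p_o-\theta q_o)_+\ \ge\ p(E)-\theta q(E)\ \ge\ \sum_o(p^*_o-\theta q^*_o)_+ .$$
On the positive quadrant, every $U_D$ is a linear function plus a nonnegative combination of functions $(y_1-\theta y_2)_+$. Hence $\Phi_D(\mathbf 1,Z)\ge\Phi_D(\mathbf 1,W)$ for all $D$, and Lemma 1 gives $W\preceq Z$.

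(b) The sensor (6) lies in $\mathcal B(\kappa(Z_0)\delta)$. If $t=1$ it is blind, so suppose $t<1$. For $Z\in\mathcal B(\delta)$, put $F=Z_0^+(Z-Z_0)$. Then
$$Z=Z_0(I+F),\qquad F\mathbf 1=0,\qquad \|F\|_{\max}\le t/m,\qquad \|F\|_\infty\le t .$$
The matrix $G=(1-t)(I+F)^{-1}+tJ/m$ satisfies $ZG=W$ and $G\mathbf 1=\mathbf 1$. Since $\|F^j\|_{\max}\le t^j/m$, the Neumann series gives
$$\|(I+F)^{-1}-I\|_{\max}\le\frac{t}{m(1-t)}.$$
Thus $G\ge(1-t)I$ entrywise, and $G$ is stochastic.

(c) Let $y$ be a column of a common garbling. It lies in the column space of every $Z\in\mathcal B(\delta)$. Suppose $y$ is not constant. Choose $f$ with $f\cdot\mathbf 1=0$ and $f\cdot y=1$, and choose $x$ outside the column space of $Z_0$.

For small $\theta>0$, the matrix $(I+\theta xf^\top)^{-1}Z_0$ has unit row sums and belongs to $\mathcal B(\delta)$. So both $y$ and $(I+\theta xf^\top)y=y+\theta x$ lie in the column space of $Z_0$, contradicting the choice of $x$. Every common garbling is therefore blind.

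(d) Suppose $W\in\mathcal B(\delta)$ is a common garbling. It is not blind, so we may assume that rows 1 and 3 differ. For every real $\theta$, the function $\varphi_\theta(y)=(y_3+\theta y_2)^2/y_1$ is convex and positively homogeneous on $y_1>0$. By (2), $W$ minimizes $\sum_o\varphi_\theta(Z_o)$ over $\mathcal B(\delta)$. Differentiating toward any admissible second row $p$ gives
$$2\theta\sum_o\frac{W(3,o)+\theta W(2,o)}{W(1,o)}\,\big(p_o-W(2,o)\big)\ \ge\ 0 .$$
Divide by $|\theta|$ and let $\theta\to0$ from each side. It follows that $\sum_op_oW(3,o)/W(1,o)$ is the same for all admissible $p$. These rows form a set with nonempty interior in the simplex, so $W(3,o)/W(1,o)$ is constant in $o$. Rows 1 and 3 are then equal, a contradiction. ∎

Part (c), with Theorem 2, says that an arbitrarily small non-sticky error can do more harm than every sticky error of a given radius below $\beta$. Part (b) is sharp, including its constant, by the following formula proved in Appendix A.

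**Proposition 1.** *Let $Z_0$ be a positive invertible $k\times k$ sensor with $k\ge2$, and let $\nu_o$ be the absolute sum of row $o$ of $Z_0^{-1}$. Then*
$$\lim_{\delta\to0}\frac{\rho(\delta)}\delta=\min\big\{\|Z_0Q\|_{\max}:\ Q\mathbf 1=0,\ \ Q(o,o')\ge\nu_o\text{ for all }o'\ne o\big\}.$$
*For $Z_0=(1-\lambda)I+\lambda J/k$ with $0<\lambda<1$, the limit equals*
$$\kappa(Z_0)=(k-1)\Big(1+\lambda\,\frac{k-2}{k}\Big).$$

We can now say exactly when the two variants have the same optimal value.

**Corollary 2.** *Let $Z_0$ be positive and let $\delta>0$. Then $V^*_S(\delta)=V^*_{NS}(\delta)$ in every POMDP built on $Z_0$ if and only if $k\le2$ or $\delta\ge\beta$. In that case both values equal $V_W^*$ for a sensor $W$ that depends only on the ball.*

*Proof.* By Theorem 2, equality always holds exactly when $\rho(\delta)\le\delta$. Apply Theorem 3(a) and (d), the bound $\rho\le\beta$, and Corollary 1. The case $k=1$ has $\beta=0$. ∎

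## 6 Robust Rewiring Search

For $\kappa\ge1$, call a POMDP *$\kappa$-regular* if each sensor is positive and is either blind, or $2\times2$, or of full row rank with condition number at most $\kappa$. Define $W(\delta)$ one sensor at a time:

- Leave a blind sensor unchanged.
- In a $2\times2$ sensor with first column $(p,q)$, move $p$ and $q$ toward each other by $\min\{\delta,|p-q|/2\}$.
- For any other sensor, use (6).

In the second case, the result is either blind, or its first column spans an interval inside the corresponding interval of every $Z\in\mathcal B(\delta)$. The increasing affine map from the larger interval onto the smaller maps $[0,1]$ into itself, so it defines a garbling. Thus $W(\delta)\in\mathcal B(\kappa\delta)$ is a common garbling of $\mathcal B(\delta)$, and $W(0)=Z_0$. Corollary 1 now gives the following.

**Corollary 3.** *In a $\kappa$-regular POMDP, $\delta^*_{NS}\le\delta^*_S\le\kappa\,\delta^*_{NS}$ for every horizon, discount factor and threshold $v\le V^*_{Z_0}$.*

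The algorithm below uses an outer bisection, as Kraske et al. (2026) do. Each iteration evaluates one ordinary Markov chain.

**Algorithm 1 (Robust Rewiring Search).** The inputs are $\mathcal M$, an FSC $\pi$, a threshold $v\le V^\pi_{Z_0}$, and a tolerance $\eta>0$.

1. Set $\delta_a=0$ and $\delta_b=1$. If $V^\pi_{W(1)}\ge v$, set $\delta_a=1$.
2. While $\delta_b-\delta_a>\eta$, let $\delta_c$ be the midpoint. If $V^\pi_{W(\delta_c)}\ge v$, set $\delta_a=\delta_c$. Otherwise set $\delta_b=\delta_c$.
3. Return $\delta_a$ and the rewiring $\pi'$ of Theorem 1 for $W(\delta_a)$.

### 6.1 Analysis of Robust Rewiring Search

**Theorem 4.** *On a rational $\kappa$-regular instance, Algorithm 1 runs in time polynomial in the input size and $\log(1/\eta)$. Its output satisfies*
$$\delta_S(\pi')\ \ge\ \delta_{NS}(\pi')\ \ge\ \delta_a\ \ge\ \frac{\delta_S(\pi)}\kappa-\eta .$$

*Proof.* The inequality $V^\pi_{W(\delta_a)}\ge v$ holds throughout, so Theorem 1 gives $\delta_{NS}(\pi')\ge\delta_a$. If $\delta_a=1$, the last inequality is immediate. Otherwise $V^\pi_{W(\delta_b)}<v$ throughout. Since $W(\delta_b)\in\mathcal B(\kappa\delta_b)$, we obtain $\delta_S(\pi)\le\kappa\delta_b\le\kappa(\delta_a+\eta)$. This argument does not require $V^\pi_{W(\delta)}$ to be monotone. The algorithm solves $O(\log(1/\eta))$ linear systems and performs one rewiring. ∎

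The algorithm certifies the new controller $\pi'$. For the original controller it supplies only an upper bound on the sticky radius, witnessed by $W(\delta_b)$ when $\delta_a<1$.

The same search performs synthesis when $v\le V^*_{Z_0}$. At each candidate radius, call an ordinary planner for an $\epsilon$-optimal FSC under $W(\delta)$, and accept if its value is at least $v-\epsilon$. A rejection proves $V^*_{W(\delta)}<v$. Rewiring the last accepted FSC therefore gives
$$V^{\pi'}_{NS}(\delta_a)\ge v-\epsilon\qquad\text{with}\qquad\delta_a\ge\delta_S^*/\kappa-\eta .$$

### 6.2 Optimal Controllers

The controller of Example 1 is far from optimal. An optimal controller cannot gain nominal value from rewiring, and this forces its own two radii to be comparable.

**Theorem 5.** *Let $\mathcal M$ be $\kappa$-regular. Let $\pi$ be a deterministic FSC that is optimal under $Z_0$ and whose updates do not distinguish between the observations of any blind sensor. With $v=V^\pi_{Z_0}-\Delta$,*
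$$\limsup_{\Delta\to0}\ \frac{\delta_S(\pi)}{\delta_{NS}(\pi)}\ \le\ \kappa .$$
*In particular, the ratio tends to $1$ if every sensor is blind or $2\times2$.*

The proof is in Appendix B.

### 6.3 Optimality of the Approximation Factor

Consider POMDPs with $\gamma=1$, a horizon written in unary, and rewards in $[-1,1]$. Suppose all actions share one positive $|S|\times m$ sensor with $\|Z_0^+\|_\infty\le4$. An instance also specifies $\epsilon_p$, a radius $\delta\le1/(8m)$, a threshold $v$, and an accuracy $\epsilon$ with $\lceil1/\epsilon\rceil$ in unary. The problem $\mathrm{Gap}(K)$ is to distinguish
$$V^*_{NS}(K\delta)\ge v+\epsilon\qquad\text{from}\qquad V^*_{NS}(\delta)\le v .$$

**Theorem 6.** *$\mathrm{Gap}(4m)$ is solvable in quasi-polynomial time. For every fixed $\omega\in(0,1)$, $\mathrm{Gap}(m^{1-\omega})$ is NP-hard.*

*Proof Sketch.* The upper bound applies the planner of Golowich et al. (2022) to (6). For the lower bound, nature can move much probability between two large classes of observations, but can take little from a single observation. We use this to give nature a fixed supply at each step. The agent's actions create shortages that nature can postpone but cannot remove, and the final shortage encodes Set Cover. Appendix C gives the full proof.

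## 7 Case Studies

We apply the results to the models of Kraske et al. (2026). No new experiments are reported.

*Tiger, Baby and part quality control.* Each informative sensor in these models is $2\times2$. Their optimal sticky and non-sticky values therefore agree at every radius. Both equal the value of the ordinary POMDP in which the false-positive and false-negative rates are raised by $\delta$, until the sensor is blind. Theorem 5 accounts, to first order and for exactly optimal controllers, for the agreement reported on Tiger and Baby.

*A noisy reading of the state.* A symmetric sensor that identifies one of three states with accuracy $0.85$ has $\kappa=2.15$. In any POMDP built on it, a controller with sticky radius $0.1$ can be rewired to have non-sticky radius above $0.046$.

*Toy rover.* Each measurement is a $4\times2$ sensor of rank two, with $\beta=0.49$. No constant factor holds over all POMDPs built on this sensor. This is also the model on which Kraske et al. exhibit different radii. RockSample has rank-deficient sensors too, so the agreement they observe there is not explained by our results.

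## 8 Conclusion and Future Work

For positive sensors, sticky robustness converts into non-sticky robustness in every POMDP exactly when the sticky ball contains a common garbling of the non-sticky ball. The conversion keeps the controller's nodes and actions and takes polynomial time once the garbling is given. It loses nothing for two hidden states and at most a condition number for sensors of full row rank.

Three questions remain. Theorem 1 allows zeros inside a sensor, but our converse does not. Rewired controllers randomize, and we do not know the price when only deterministic controllers are allowed. Finally, the negative result for rank-deficient sensors concerns the worst POMDP built on the sensor, so conditions on the dynamics or rewards may still give useful bounds.

## A Proof of Proposition 1

For small $\delta$, every $Z=Z_0+E\in\mathcal B(\delta)$ is invertible. For stochastic $W$, the matrix $Z^{-1}W$ has unit row sums, so $W\preceq Z$ exactly when $Z^{-1}W\ge0$. Write $W=Z_0(I+\delta Q)$, so that $Q\mathbf 1=0$. Uniformly for bounded $Q$,

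$$Z^{-1}W=I+\delta Q-Z_0^{-1}E+O(\delta^2).\tag{7}$$

Fix $o\neq o'$. The largest possible value of $(Z_0^{-1}E)(o,o')$ is $\delta\nu_o$. It is attained by letting column $o'$ of $E$ be $\delta$ times the sign vector of row $o$ of $Z_0^{-1}$, letting column $o$ be its negative, and setting the other columns to zero.

If $W$ attains $\rho(\delta)$, then $Q$ is bounded by Theorem 3(b), and (7) gives $Q(o,o')\ge\nu_o-O(\delta)$. Every limit point of $Q$ as $\delta\to0$ is therefore feasible. Since $\rho(\delta)/\delta=\|Z_0Q\|_{\max}$, this proves the lower bound.

Conversely, let $Q$ be feasible and let $\eta>0$. By (7), the matrix $Z_0(I+(1+\eta)\delta Q)$ is a common garbling for all small $\delta$. Letting $\eta\to0$ proves the upper bound.

For the symmetric sensor, $Z_0^{-1}=(I-\lambda J/k)/(1-\lambda)$. Every row has absolute sum $\nu=(1+\lambda(k-2)/k)/(1-\lambda)$, and $\kappa(Z_0)=(1-\lambda)(k-1)\nu$. A feasible $Q$ has $\operatorname{tr}(JQ)=0$, so
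$$\operatorname{tr}(Z_0Q)=(1-\lambda)\operatorname{tr}Q\ \le\ -(1-\lambda)k(k-1)\nu=-k\,\kappa(Z_0).$$
Hence $\|Z_0Q\|_{\max}\ge\kappa(Z_0)$, which matches Theorem 3(b). ∎

## B Proof of Theorem 5

Let $\Psi(X)$ be the value of $\pi$ when each node $n$ uses its own observation matrix $X_n$, with the same sensor blocks as $Z_0$. Let $f_n$ be given by (1) under $Z_0$, and put
$$\mu_X(n,s')=\sum_t\gamma^{t+1}\Pr\nolimits_X(n_t=n,\ s_{t+1}=s').$$
Telescoping (1) along a run under $X$ gives

$$\Psi(X)-\Psi(Z_0)=\sum_{n,s',o}\mu_X(n,s')\,\big(X_n(s',o)-Z_0(o\mid\alpha(n),s')\big)\,f_n(s',o).\tag{8}$$

The function $\mu_X$ is smooth in $X$. Let $L$ be the linear form obtained from (8) by replacing $\mu_X$ with $\mu_{Z_0}$. Then
$$\Psi(X)=\Psi(Z_0)+L(X-Z_0)+O(\|X-Z_0\|_{\max}^2).$$

Kraske et al. (2026) prove that the non-sticky worst case of a deterministic FSC is attained by a perturbation depending only on the node, and on the remaining time if the horizon is finite. Our nodes record the remaining time, so $V^\pi_{NS}(\delta)=\min\{\Psi(X):X_n\in\mathcal B(\delta)\text{ for all }n\}$. For small $\delta$, the admissible differences $X-Z_0$ form $\delta$ times a fixed symmetric polytope. Hence, for some $c\ge0$,

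$$V^\pi_{NS}(\delta)=\Psi(Z_0)-c\delta+O(\delta^2).\tag{9}$$

If $c=0$, then $f_n(s',\cdot)$ is constant on the sensor of $s'$ whenever $\mu_{Z_0}(n,s')>0$. Admissible perturbations preserve the support of $\mu_{Z_0}$, so (8) vanishes for all of them. Both radii then equal $1$.

Suppose $c>0$, and let $X$ attain $V^\pi_{NS}(\delta)$. On each sensor that is not blind, $W(\delta)=X_nG_n$ with $G_n$ stochastic and $G_n-I=O(\delta)$. This follows from the proof of Theorem 3(b), or from $G_n=X_n^{-1}W(\delta)$ in the $2\times2$ case. Blind sensors do not affect $\Psi$, so there we may take $X_n=Z_0$ and $G_n=I$. Thus
$$W(\delta)-Z_0=(X-Z_0)+(Z_0G-Z_0)+O(\delta^2).$$
The quantity $\Psi(Z_0G)$ is the nominal value of the rewiring of $\pi$ by $G$. By optimality it is at most $\Psi(Z_0)$. Therefore
$$
\begin{aligned}
V_S^\pi(\kappa\delta)\le\Psi(W(\delta))&=\Psi(X)+\Psi(Z_0G)-\Psi(Z_0)+O(\delta^2)\\
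&\le\Psi(Z_0)-c\delta+O(\delta^2).
\end{aligned}
$$
Worst-case values are monotone in the radius. So this bound gives $\delta_S(\pi)\le(1+o(1))\kappa\Delta/c$, while (9) gives $\delta_{NS}(\pi)=(1+o(1))\Delta/c$. ∎

## C Proof of Theorem 6

### C.1 Upper Bound

We use Theorem 1.2 of Golowich et al. (2022). It concerns horizon-$d$ POMDPs whose transitions may depend on time and whose rewards in $[0,1]$ depend on the time and the observation. Suppose $\|xW\|_1\ge\sigma\|x\|_1$ for every difference $x$ of two state distributions. Then an $\epsilon$-optimal policy can be computed in time $d(|O||A|)^{O(\sigma^{-4}\log(|S|d/\epsilon))}$. Their policy uses a window of $O(\sigma^{-4}\log(|S|d/\epsilon))$ recent steps, so for constant $\sigma$ it can also be evaluated in quasi-polynomial time.

Let $W$ be given by (6). Here $t\le1/2$ and $\kappa(Z_0)\le4m$, so Corollary 1 gives
$$V^*_{NS}(4m\delta)\le V_W^*\le V^*_{NS}(\delta).$$
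It suffices to approximate $V_W^*$ within $\epsilon/3$.

For any row vector $x$, we have $\|x\|_1\le4\|xZ_0\|_1$ and $|x\mathbf 1|\le\|xW\|_1$. The second inequality and (6) give $(1-t)\|xZ_0\|_1\le(1+t)\|xW\|_1$. Hence $\|xW\|_1\ge\|x\|_1/12$.

It remains to express the rewards through observations. Add two observed absorbing states, win and lose. At time $j\in\{0,\dots,d-1\}$, stop with probability $1/(d-j)$, independently of the state. On stopping, move to win with probability $(R(s,a)+1)/2$ and to lose otherwise. Pay $1$ if the last observation is win.

The stopping time is uniform, so a policy of value $V$ now has value $(V/d+1)/2$. The enlarged sensor still satisfies the condition with $\sigma=1/12$. Running the planner with accuracy $\epsilon/(6d)$ completes the proof.

### C.2 Lower Bound

We reduce from Set Cover (Karp, 1972): given subsets of $\{1,\dots,q\}$, decide whether $\ell$ of them cover every element. We may assume that $\ell$ is at most the number of subsets. Put
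$$p=\frac1{4q\ell},\qquad\theta=1-2qp,\qquad\zeta=\frac1{14q\ell},$$
and note that $\theta^\ell\ge1/2$.

*States and transitions.* There are main states $y_0,\dots,y_\ell$ and a sink. For each element $e$, there are supply states $x_{j,e}$ for $1\le j\le\ell$. There are also demand states $w_{j,e}$ and carried-supply states $\bar x_{j,e}$ for $2\le j\le\ell+1$. The run starts in $y_0$, and actions are taken at times $0,\dots,\ell+1$.

An action is a pair consisting of one of the given sets $C$ and either "pass" or "bet on $e$". From $y_{j-1}$, the process moves to $y_j$ with probability $\theta$, and to each $x_{j,e}$ and each $w_{j,e}$ with probability $p$, whenever these states exist. From $x_{j-1,e}$, it moves to $\bar x_{j,e}$ with probability $\theta$ if $e\notin C$. All remaining probability goes to the sink.

*Observations.* Each state $s$ has its own class $O(s)$ of observations. Main and demand states have classes of size $M$, and all other classes have size one. Choose a polynomially bounded integer $M\ge(2|S|/\zeta)^{1/\omega}$. Then $m\le M|S|$, and $K=m^{1-\omega}\le\zeta M/2$. Put
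$$\delta=\frac{\zeta}{2m^2},\qquad\xi=M\delta .$$

Define a sensor $Z^*$ that first picks a class and then a uniform observation in it:

- State $x_{j,e}$ picks $O(y_j)$ with probability $\xi$ and its own class otherwise.
- State $\bar x_{j,e}$ picks $O(w_{j,e})$ with probability $1/2$ and its own class otherwise.
- Every other state picks its own class.

Set $Z_0=(1-\delta)Z^*+\delta J/m$ and $\epsilon_p=\delta/(2m)$.

Let $P$ be the $m\times|S|$ matrix of class indicators. Direct inversion gives $\|(Z^*P)^{-1}\|_\infty\le3$, and $\|Z_0P-Z^*P\|_\infty\le2\delta$. So $P(Z_0P)^{-1}$ is a right inverse of $Z_0$ with norm at most $3/(1-6\delta)\le4$. Also $\delta\le1/(8m)$.

*Rewards.* Let $g_j=\theta^{\ell+1-j}/2$. A bet on $e$ earns $g_j\xi$ in $w_{j,e}$, earns $-g_j$ in $x_{j,e}$, and earns $-2g_j$ in $\bar x_{j,e}$. All other rewards are zero. The quantity
$$\mu=g_j\,\xi p\,\theta^{j-1}=\xi p\,\theta^\ell/2$$
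does not depend on $j$. Set $v=(q-1)\mu$ and $\epsilon=\xi p/8\le\mu/2$. The instance has polynomial size.

**If a cover exists, then $V^*_{NS}(K\delta)\ge v+\epsilon$.** Every $Z\in\mathcal B(K\delta)$ differs from $Z^*$ by at most $2K\delta$ in each entry. So the probability of one observation changes by at most $\zeta\xi$, and that of any set of observations changes by at most $\zeta$.

Play the sets of the cover at times $1,\dots,\ell$, regardless of the observations. The law of the state process then does not depend on nature. Let $t_e$ be the first of these times whose set contains $e$. At time $j>t_e$, bet on $e$ if the last two observations lie in $O(y_{j-1})$ and $O(w_{j,e})$, in that order. Otherwise pass.

Fix $e$ and a strategy of nature. Given that the state is $x_{j,e}$, let $A_j$ be the probability of an observation in $O(w_{j,e})$, and let $B_j$ be that of an observation in $O(y_j)$. The own class of $x_{j,e}$ is a single observation, so
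$$A_j+B_j\le(1+\zeta)\xi .$$

The bet on $e$ at time $j$ has three contributions:

- It gains at least $(1-\zeta)^2\mu$ from $w_{j,e}$.
- It loses at most $\mu A_j/\xi$ from $x_{j,e}$, and nothing when $j=\ell+1$.
- It loses at most $(1+2\zeta)\mu B_{j-1}/\xi$ from $\bar x_{j,e}$, and nothing when $j=t_e+1$.

Summing over $j=t_e+1,\dots,\ell+1$, the bets on $e$ earn at least
$$\mu\big[(\ell+1-t_e)(1-\zeta)^2-(\ell-t_e)(1+2\zeta)(1+\zeta)\big]\ \ge\ \mu(1-7\zeta\ell).$$
Summing over $e$ gives at least $(q-\tfrac12)\mu\ge v+\epsilon$.

**If no cover exists, then $V^*_{NS}(\delta)\le v$.** Say that $e$ is *covered before $j$* if it belongs to a set played at one of the times $1,\dots,j-1$. For each such $e$, nature modifies $Z^*$ by moving the probability $\xi$ of $x_{j,e}$ from $O(y_j)$ to $O(w_{j,e})$. It then mixes with $J/m$ as in the definition of $Z_0$. Each entry changes by at most $\xi/M=\delta$, so this strategy is admissible.

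Nature's choice depends only on the actions, and the agent could simulate the final mixing itself. It therefore suffices to bound the value without the mixing, for a deterministic policy.

Call a history *main* if all its observations lie in classes of main states. Main states occur only with main histories. A positive reward can thus arise only from a bet on $e$ after a main history $h$ of length $j-1$, followed by an observation $o\in O(w_{j,e})$.

Let $Y$ be the joint probability of $h$ and the state $y_{j-1}$. The joint probability of $(h,o)$ and $w_{j,e}$ is $pY/M$. There are three cases.

1. If $e$ is not covered before $j$, then $h$ and $x_{j-1,e}$ have joint probability $\xi pY/\theta$. So $(h,o)$ and $\bar x_{j,e}$ have joint probability $\xi pY/(2M)$, and the bet contributes at most zero.
2. If $e$ is covered before $j$ and $j\le\ell$, then $(h,o)$ and $x_{j,e}$ have joint probability $\xi pY/M$. Again the bet contributes at most zero.
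3. If $e$ is covered before $j=\ell+1$, the bet contributes at most $\xi pY/(2M)$.

For each $h$, the third case applies to at most $q-1$ elements, with $M$ observations each. The values of $Y$ over main histories of length $\ell$ sum to $\theta^\ell$. The expected reward is therefore at most $(q-1)\xi p\,\theta^\ell/2=v$. ∎
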